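\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}}
\title{On converse theorems for weak approximation of symmetric statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Invariance principles for $U$-statistics are proved by approximating the statistic with a sum. This paper shows that such an approximation is necessary, for all symmetric statistics of i.i.d.\ observations and without conditions on moments, smoothness or order. The finite-dimensional distributions of the sequential process converge, locally uniformly in time, to those of a Wiener process under some random centering and normalization if and only if the statistics are asymptotically linear. Here the influence function satisfies the Lindeberg condition and may depend on the sample size. For non-degenerate statistics this is also equivalent to consistency of the jackknife histogram at all sampling fractions. The proof further shows that Efron's bootstrap, centered at the statistic itself, can be consistent for a non-degenerate statistic only if that statistic is asymptotically normal. The nonlinear share of its asymptotic variance is then at most $e+2/e-3$, and this bound is attained.
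\end{abstract}

\section{Introduction}

Self-normalized partial sums obey the central limit theorem (Gin\'e, G\"otze and Mason \cite{ggm}) and Donsker's theorem (Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw}) exactly when the summands are centered and in the domain of attraction of the normal law. The corresponding results for $U$-statistics give sufficient conditions. Miller and Sen \cite{ms} assumed two moments of the kernel. Nasari \cite{n1}, \cite{n2} reduced this to $\frac43$ moments with a logarithm for a pseudo-self-normalized process, and to $\frac53$ moments for a Studentized one. Each of these proofs replaces the statistic by a sum of i.i.d.\ terms. For later sufficient conditions and rates at fixed order we refer to \cite{dkp} and \cite{jlwz}.

One may ask whether a well chosen random normalization could produce a Wiener limit when no approximating sum exists. We show that it cannot, for any sequence of symmetric statistics of i.i.d.\ observations (Theorem 1). For non-degenerate statistics, the same approximation is necessary and sufficient for consistency of Wu's jackknife histogram \cite{wu} at all sampling fractions.

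The last equivalence is the hardest, since its hypothesis mentions neither a limit law nor norming constants. Its proof applies to Efron's bootstrap \cite{ef} as well. For the sample mean, Gin\'e and Zinn \cite{gz} and Hall \cite{hall} showed that consistency of the bootstrap requires asymptotic normality, and Mammen \cite{mam} extended this to arrays of linear statistics. Related necessary conditions are known for directionally differentiable functionals (D\"umbgen \cite{du}, Fang and Santos \cite{fs}) and in locally asymptotically normal models (Beran \cite{be}). We prove that asymptotic normality is necessary for every non-degenerate real statistic of i.i.d.\ observations, when the bootstrap is centered at the statistic itself (Theorem 2). We also find exactly how far from linear such a statistic can be. The sources of the methods are given in Remark 5.

\section{Main results and Background}

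Let $X_1,X_2,\ldots$ be i.i.d.\ random elements of a Polish space, with law $P$. Let $T_n=t_n(X_1,\ldots,X_n)$, where the $t_n$ are measurable and real-valued. No relation between different $t_n$ is assumed. We write $C(n,k)$ for the family of $k$-subsets $I$ of $\{1,\ldots,n\}$, $X_I=(X_i)_{i\in I}$, $[\cdot]$ for the integer part, and $W$ for a standard Wiener process.

\head{Definition.} The sequence $T_n$ is \emph{symmetric} if each $t_n$ is symmetric in its arguments. It is \emph{non-degenerate} if $\limsup_n\sup_x\PP(T_n=x)<1$. It is \emph{asymptotically normal} if $(T_n-a_n)/b_n\to_d N(0,1)$ for some constants $a_n$ and $b_n>0$. It is \emph{asymptotically linear} if there are constants $\theta$, $B_n>0$ and functions $g_n$ with
$$\E g_n(X_1)=0,\qquad \E g_n^2(X_1)=1,\qquad \E g_n^2(X_1)I_{(|g_n(X_1)|>\epsilon\sqrt n)}\to0\quad(\epsilon>0),$$
such that
$$\Delta_{n,k}:=\frac{k(T_k-\theta)}{B_n}-\frac1{\sqrt n}\sum_{i=1}^kg_n(X_i)=o_P(1)$$
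whenever $k=k_n\le n$ and $k/n$ has a positive limit.

\head{Remark 1.} For processes on $(0,1]$, the notation $\xi_n(t)\to_{fd}\xi(t)$ means that
$$(\xi_n(t_{n,1}),\ldots,\xi_n(t_{n,d}))\to_d(\xi(t_1),\ldots,\xi(t_d))$$
whenever $t_{n,j}\to t_j$ in $(0,1]$. This is weaker than weak convergence to a continuous process in $D[0,1]$ with the sup-norm. All our processes are set to $0$ for $t<1/n$.

\medskip
The jackknife histogram with subsample size $k<n$ is the distribution function
$$F^*_{n,k}(x)=\binom nk^{-1}\#\Big\{I\in C(n,k):\ \sqrt{\tfrac{k}{n-k}}\,\big(t_k(X_I)-T_n\big)\le x\Big\}.$$

\head{Theorem 1.} \emph{Let $T_n$ be symmetric and non-degenerate. As $n\to\infty$, the following statements are equivalent.}
\begin{itemize}
\item[(a)] \emph{$T_n$ is asymptotically linear.}
\item[(b)] \emph{For some constants $\theta$ and $B_n>0$,} $\ [nt](T_{[nt]}-\theta)/B_n\to_{fd}W(t)$.
\item[(c)] \emph{For some random variables $A_n$ and $V_n>0$,} $\ [nt](T_{[nt]}-A_n)/V_n\to_{fd}W(t)$.
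\item[(d)] \emph{For some random variables $V_n>0$,} $\ [nt](T_{[nt]}-T_n)/V_n\to_{fd}W(t)-tW(1)$.
\item[(e)] \emph{For some constant $\theta$ and all sequences $k=k_n$ with $k/n\to\lambda\in(0,1)$,}
$$\sup_x\big|F^*_{n,k}(x)-\PP(T_n-\theta\le x)\big|=o_P(1).$$
\end{itemize}
\emph{If they hold, then $B_n=n^{1/2}\ell(n)$ with $\ell$ slowly varying, and $V_n/B_n\to_P1$ for every $V_n$ as in} (c) \emph{or} (d).

\head{Corollary 1.} \emph{Let $T_n$ be symmetric and non-degenerate, and let $\theta$ be a constant. There are random variables $V_n>0$ such that $[nt](T_{[nt]}-\theta)/V_n\to_dW(t)$ in $D[0,1]$ with the sup-norm if and only if $T_n$ is asymptotically linear with this $\theta$ and with $\max_{k\le n}|\Delta_{n,k}|=o_P(1)$.}

\head{Remark 2.} Symmetry cannot be omitted. If the $X_i$ are random signs, then $nT_n=\sum_{i=2}^nX_{i-1}X_i$ satisfies (b), but it is orthogonal to every sum $\sum g(X_i)$. Nor can $g_n$ always be taken free of $n$. If $X_i=(X_i',X_i'')$ is standard normal in the plane and $\phi_n=\log\log(n+2)$, then $nT_n=\sum_{i\le n}(X_i'\cos\phi_n+X_i''\sin\phi_n)$ satisfies (b), while its influence function keeps rotating.

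\medskip
Let $U_n=\binom nm^{-1}\sum_{C(n,m)}h(X_I)$ be a $U$-statistic with mean $\theta$, and put $\tilde h_1(x)=\E h(x,X_2,\ldots,X_m)-\theta$. Write $DAN$ for the domain of attraction of the normal law. The result that motivates Theorem 1 is the following one of Nasari \cite{n1}.

\head{Theorem A.} \emph{If $\E|h|^{4/3}\log^+|h|<\infty$ and $\tilde h_1(X_1)\in DAN$, then}
$$\frac{[nt]\,(U_{[nt]}-\theta)}{m\big(\sum_{i=1}^n\tilde h_1^2(X_i)\big)^{1/2}}\longrightarrow_dW(t)$$
\emph{in $D[0,1]$ with the sup-norm, the process being $0$ for $t<m/n$.}

\head{Remark 3.} Theorem A is deduced in \cite{n1} from a uniform approximation by partial sums, Theorem 3 of that paper. By Corollary 1, an approximation of this kind is necessary, whatever the kernel and the normalization.

Under the moment condition of Theorem A alone, relation (4) of \cite{n1} gives $n(U_n-\theta)/m=\sum_{i\le n}\tilde h_1(X_i)+o_P(\sqrt n)$. If $\tilde h_1(X_1)$ is not a.s.\ zero, this sum falls in any given interval of length $y$ with probability at most $C(1+y)/\sqrt n$, by the classical bound on concentration functions. So the remainder is negligible, and asymptotic normality of $U_n$ forces $\tilde h_1(X_1)\in DAN$. For such kernels each of (a)--(e) is therefore equivalent to $\tilde h_1(X_1)\in DAN$.

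\medskip
We turn to the bootstrap. Let $X_1^*,\ldots,X_n^*$ be drawn with replacement from $X_1,\ldots,X_n$, and put $T_n^*=t_n(X_1^*,\ldots,X_n^*)$. We write $\PP^*$ and $\E^*$ for probability and expectation given $X_1,\ldots,X_n$. Symmetry is not needed in the next result.

\head{Theorem 2.} \emph{If}
\begin{itemize}
\item[(a)] \emph{$T_n$ is non-degenerate and, for some constants $\theta_n$,}
$$\sup_x\big|\PP^*(T_n^*-T_n\le x)-\PP(T_n-\theta_n\le x)\big|=o_P(1),$$
\end{itemize}
\emph{then there are constants $a_n$ and $b_n>0$ such that}
\begin{itemize}
\item[(b)] $(T_n-a_n)/b_n\to_dN(0,1)$;
\item[(c)] \emph{$(T_n-a_n)/b_n=L_n+R_n+o_P(1)$, where $L_n=\sum_{i=1}^nl_n(X_i)$ has mean zero and bounded variance, and}
$$\limsup_n\E R_n^2\le e+\frac2e-3=0.454\ldots$$
\end{itemize}
\emph{The constant in} (c) \emph{is best possible.}

\head{Remark 4.} Thus (a) fails whenever $T_n$, suitably normalized, has a non-degenerate limit law that is not normal. For extremes, degenerate $U$-statistics and cube-root estimators such failures have been established separately (cf., e.g., \cite{bgz} and \cite{sbw}). The proof of Theorem 2 uses one value of $n$ at a time, so $P$ may depend on $n$. Condition (b) is not sufficient for (a); see the Example.

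\medskip
We need four lemmas. The first is Hoeffding's decomposition \cite{ho}. Its formulas follow from the orthogonality of completely degenerate kernels evaluated on different index sets. Put $\beta_s(k,n)=\binom ks/\binom ns$, so that $\beta_s(k,n)\le(k/n)^s$ for $k\le n$.

\head{Lemma 1.} \emph{A square integrable symmetric function $\xi$ of $X_1,\ldots,X_k$ can be written as}
$$\xi=\E\xi+\sum_{s=1}^k\binom ks^{-1/2}\sum_{C(k,s)}f_s(X_I),\qquad \Var\,\xi=\sum_s\|f_s\|_2^2,$$
\emph{with symmetric, completely degenerate kernels $f_s$. For $n\ge k$, the $U$-statistic $U_n(\xi)$ with kernel $\xi$ has such a representation with $n$ in place of $k$ and with kernels $\beta_s(k,n)^{1/2}f_s$. If $\eta$ is a square integrable symmetric function of $X_1,\ldots,X_n$ with kernels $f_s'$, then}
$$\Cov(\xi,\eta)=\sum_s\beta_s(k,n)^{1/2}\langle f_s,f_s'\rangle .$$
\emph{In particular, $\E(U_l(\xi)-U_n(\xi))^2=|\Var\,U_l(\xi)-\Var\,U_n(\xi)|$ for $l,n\ge k$.}

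\medskip
The second lemma is a quantitative form of the Hewitt--Savage law.

\head{Lemma 2.} \emph{Let $k\le l\le n$. Let $\xi$ be a function of $X_1,\ldots,X_k$, and let $\eta$ be a function of $X_1,\ldots,X_n$ that is symmetric in its first $l$ arguments; both may take infinite values. Let $R$ be a real random variable with median $\mu$. If $\PP(|\xi-R|>x)$ and $\PP(|\eta-R|>x)$ are at most $\gamma\le\frac14$, then}
$$\PP(|R-\mu|>4x)\le18\gamma+2\sqrt{k/l}.$$

\noindent\textbf{Proof.} Let $E=\{\xi\le\mu+x\}$ and $E'=\{\eta>\mu+3x\}$. Then $\PP(E)\ge\frac14$ and $\PP(E\cap E')\le2\gamma$. Averaging $I_E$ over the permutations of $X_1,\ldots,X_l$ does not change its covariance with $I_{E'}$. By Lemma 1 the average has variance at most $k/(4l)$. Hence
$$\PP(E)\PP(E')\le2\gamma+\tfrac14\sqrt{k/l},$$
and $\PP(R>\mu+4x)\le\gamma+\PP(E')\le9\gamma+\sqrt{k/l}$. The lower tail is treated in the same way. $\square$

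\medskip
Suppose that $Z_n\to_dZ$, where $\E e^{a|Z|}<\infty$ for all $a$. To \emph{truncate} $Z_n$ will mean to replace it by $\max(-\tau_n,\min(Z_n,\tau_n))$, where $\tau_n\to\infty$ so slowly that the new variables satisfy $\sup_n\E e^{a|Z_n|}<\infty$ for every $a$. A diagonal argument provides such $\tau_n$. Truncation changes $Z_n$ with probability tending to zero, and makes all moments converge.

\head{Lemma 3.} \emph{Let $T_n$ be symmetric and $Y_n=(T_n-\theta)/b_n$. Suppose that, whenever $k/n\to\lambda\in(0,1)$, we have $b_k/b_n\to\lambda^{-1/2}$ and $(Y_k,Y_n)$ converges in distribution to a pair of standard normal variables with correlation $\sqrt\lambda$. Then $T_n$ is asymptotically linear with $B_n=nb_n$.}

\medskip
\noindent\textbf{Proof.} Truncate $Y_n$ and standardize it. This gives symmetric statistics $\bar Y_n=Y_n+o_P(1)$ with mean $0$, variance $1$ and $\Cov(\bar Y_k,\bar Y_n)\to\sqrt\lambda$. Let $f_{n,s}$ be their kernels, and put $c=\langle f_{k,1},f_{n,1}\rangle$. By the Cauchy--Schwarz inequality, $\sum_{s\ge2}|\langle f_{k,s},f_{n,s}\rangle|\le1-c$. So Lemma 1 gives
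$$\Cov(\bar Y_k,\bar Y_n)\le c\sqrt{k/n}+(1-c)\,k/n.$$
Since $\lambda<\sqrt\lambda$, it follows that $c\to1$. Therefore $\|f_{n,1}\|_2\to1$ and $\|f_{k,1}-f_{n,1}\|_2\to0$. If instead $k/n\to1$, we compare both $k$ and $n$ with $[k/2]$, and obtain the same conclusion together with $b_k/b_n\to1$.

Put $g_n=f_{n,1}/\|f_{n,1}\|_2$. Then $Y_k=k^{-1/2}\sum_{i\le k}g_n(X_i)+o_P(1)$, which gives $\Delta_{n,k}=o_P(1)$. For $k=n$ the sum is asymptotically standard normal, so the Lindeberg condition holds by Feller's theorem. $\square$

\medskip
Fix $p<1$ and integers $k=k_n\le pn$. By a \emph{subsample statistic} we mean a real random variable
$$Z_n=z_n(X_{\pi(1)},\ldots,X_{\pi(k)},\omega),$$
where $\pi$ is a uniform random permutation of $1,\ldots,n$, $\omega$ is an auxiliary random element, and $\pi$, $\omega$ and the sample are independent. Fix an integer $K>1/(1-p)$ and put $\kappa=K/(K-1)>1$.

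\head{Lemma 4.} \emph{For all large $n$, every function $Y_n$ of $X_1,\ldots,X_n$, every subsample statistic $Z_n$ and all $x,M\ge0$,}
$$\E\Big[I_{(|Y_n|>x+M)}\big(1-K\,\PP^*(|Z_n-Y_n|>M)\big)\Big]\le\PP(|Z_n|>x)^\kappa .$$

\noindent\textbf{Proof.} Split $\{1,\ldots,n\}$ into $K$ blocks, each of size at most $n-k$. Choose $I_j\in C(n,k)$ disjoint from the $j$th block, and put $Z^{(j)}=z_n((X_{\pi(i)})_{i\in I_j},\omega_j)$, with independent copies $\omega_j$ of $\omega$. Given the sample, each $Z^{(j)}$ has the law of $Z_n$. Hence the left side is at most $\PP(\min_j|Z^{(j)}|>x)$.

Finner's inequality \cite{fi} states that $\E\prod_j\varphi_j\le\prod_j\|\varphi_j\|_{K-1}$ for nonnegative functions $\varphi_j$ of independent variables, provided each variable enters at most $K-1$ of the functions. The variables $X_{\pi(i)}$ and $\omega_j$ and the indicators of $\{|Z^{(j)}|>x\}$ meet this condition. $\square$

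\head{Proof of Theorems 1 and 2.} The statements about resampling rest on the following theorem, which we prove last.

\head{Theorem 3.} \emph{Let $Y_n$ be real functions of $X_1,\ldots,X_n$, and let $Z_n$ be subsample statistics. Suppose that $Y_n\to_dY$, and that the law of $Z_n-Y_n$ under $\PP^*$ converges weakly, in probability, to the law of $Y$. Then $Y$ is normal or constant.}

\medskip
We first remove the assumption that a limit exists.

\head{Corollary 2.} \emph{Let $T_n$ be non-degenerate, let $\tilde T_n$ be subsample statistics, and let $\theta_n$ and $c_n\to1$ be constants. If}
$$\sup_x\big|\PP^*(\tilde T_n-T_n\le c_nx)-\PP(T_n-\theta_n\le x)\big|=o_P(1),$$
\emph{then $T_n$ is asymptotically normal.}

\medskip
\noindent\textbf{Proof.} Let $m_n$ be a median of $T_n$. Put
$$Y_n=T_n-m_n,\qquad Z_n=\tilde T_n-m_n-c_n(m_n-\theta_n),\qquad q_n(y)=\PP(|Y_n|>y).$$
The Kolmogorov distance between the $\PP^*$-law of $(Z_n-Y_n)/c_n$ and the law of $Y_n$ is $o_P(1)$. So, uniformly in $y\ge0$,
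$$\PP^*(|Z_n-Y_n|>2y)\le q_n(y)+o_P(1),\qquad \PP(|Z_n|>3y)\le2q_n(y)+o(1).$$
Lemma 4 now gives $q_n(5y)(1-Kq_n(y))\le(2q_n(y))^\kappa+o(1)$. Hence there is $\delta>0$ such that, uniformly in $y\ge0$,
\begin{equation}\label{half}
q_n(y)\le\delta\quad\Longrightarrow\quad q_n(5y)\le\tfrac12q_n(y)+o(1).
\end{equation}
Let $b_n=\min\{y\ge0:q_n(y)\le\delta\}$. If $b_n=0$ along a subsequence, then (\ref{half}) gives $q_n(0)\to0$ along it, contrary to non-degeneracy. So $b_n>0$ for large $n$, and $\limsup_nq_n(5^jb_n)\le2^{-j}\delta$ for all $j$.

Thus $Y_n/b_n$ is tight. Each subsequential limit $Y$ has $0$ as a median and satisfies $\PP(|Y|\ge1)\ge\delta$, so it is not constant. Theorem 3, applied to $Y_n/b_n$ and $Z_n/b_n$ along the subsequence, shows that $Y$ is normal. Therefore the Kolmogorov distance from the law of $T_n$ to the family of normal laws tends to zero. $\square$

\head{Proof of Theorem 1.} The Lindeberg theorem gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate.

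\smallskip
(d)$\Rightarrow$(a). The process $W(t)/t-W(1)$ is a Wiener process in the time $1/t-1$. So for $0<t_0<\cdots<t_d\le1$ the statistic
$$Q_n=\frac{n^2}{d}\sum_{j=1}^d\frac{(T_{[nt_{j-1}]}-T_{[nt_j]})^2}{1/t_{j-1}-1/t_j}$$
satisfies $Q_n/V_n^2\to_d\chi_d^2/d$. Apply Lemma 2 to $R=\log V_n^2$. Take $\xi=\log Q_n$ for points $t_j\le\epsilon$, and $\eta=\log Q_n$ for points $t_j\ge\frac12$, so that $k=[\epsilon n]$ and $l=[n/2]$. Letting $d\to\infty$ and $\epsilon\to0$, we find that $V_n/B_n\to_P1$, where $B_n$ is a median of $V_n$. With $b_n=B_n/n$, we thus have
\begin{equation}\label{inc}
(T_{[nt]}-T_n)/b_n\to_{fd}W(t)/t-W(1).
\end{equation}
If $k\le n$ and $k/n\to\lambda\in(0,1]$, then $T_{[k/2]}-T_k$ has limit law $N(0,1)$ when divided by $b_k$, and $N(0,1/\lambda)$ when divided by $b_n$. Hence $b_k/b_n\to\lambda^{-1/2}$, and $B_n/\sqrt n$ is slowly varying.

Next we find $\theta$. Let $m_n$ be a median of $T_n$. By (\ref{inc}) and Lemma 2, with $R=\eta=T_n$ and $\xi=T_{[\epsilon n]}$, the sequence $(T_n-m_n)/b_n$ is tight. Using (\ref{inc}) again, we get $\max_{n/2\le k\le n}|m_k-m_n|=O(b_n)$. Since $b_{2n}/b_n\to2^{-1/2}$, summing a geometric series shows that $m_n$ has a limit $\theta$ and that $m_n-\theta=O(b_n)$. So $(T_n-\theta)/b_n$ is tight.

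Let $k/n\to\lambda\in(0,1)$, and fix an integer $L\ge2$. By (\ref{inc}), the pair $(T_k-T_{Ln},T_n-T_{Ln})/b_n$ has a centered normal limit with variances $1/\lambda-1/L$ and $1-1/L$ and covariance $1-1/L$. Moreover,
$$(T_{Ln}-\theta)/b_n=(L^{-1/2}+o(1))\,(T_{Ln}-\theta)/b_{Ln},$$
and the last ratio is tight uniformly in $L$. Letting $L\to\infty$, we obtain the hypotheses of Lemma 3, and (a) follows. Any two sequences $B_n$ in (b) are asymptotically equal, by convergence of types. So the last sentence of the theorem is proved too.

\smallskip
(a)$\Rightarrow$(e). Let $b_n=B_n/n$ and $\bar g_k=k^{-1}\sum_{i\le k}g_n(X_i)$. Then
$$\sqrt{\frac k{n-k}}\;\frac{T_k-T_n}{b_n}=\sqrt{\frac{nk}{n-k}}\;(\bar g_k-\bar g_n)+o_P(1).$$
By symmetry, the same holds with a uniformly chosen $k$-subset in place of $\{1,\ldots,k\}$. The Lindeberg condition implies that the numbers $g_n(X_i)$, $i\le n$, have empirical variance $1+o_P(1)$ and maximal modulus $o_P(\sqrt n)$. Under these two conditions, the standardized mean of a simple random sample of size $k\sim\lambda n$ from them is asymptotically standard normal (H\'ajek \cite{ha}). Hence $F^*_{n,k}(b_nx)\to_P\Phi(x)$, the standard normal distribution function. Also $\PP(T_n-\theta\le b_nx)\to\Phi(x)$. Both convergences are uniform in $x$, which gives (e).

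\smallskip
(e)$\Rightarrow$(a). Put $c_n=\sqrt{(n-k)/k}$. Corollary 2, with $k=[n/2]$ and $\tilde T_n=t_k(X_{\pi(1)},\ldots,X_{\pi(k)})$, gives $(T_n-a_n)/b_n\to_dN(0,1)$ for some $a_n$, $b_n$. Now let $k/n\to\lambda\in(0,1)$. By (e) and symmetry,
$$\frac{T_n-a_n}{b_n}\qquad\text{and}\qquad\frac{T_k-T_n-c_n(a_n-\theta)}{b_n}$$
converge jointly to independent centered normal variables with variances $1$ and $1/\lambda-1$. Convergence of types, applied to their sum, yields
$$b_k/b_n\to\lambda^{-1/2},\qquad a_k-\theta=(1+c_n)(a_n-\theta)+o(b_n).$$
For $\alpha_n=|a_n-\theta|/b_n$ and $k=[n/2]$, this gives $\alpha_n\le\frac34\alpha_{[n/2]}+o(1)$ for large $n$. Hence $\alpha_n\to0$, we may take $a_n=\theta$, and Lemma 3 applies. $\square$

\head{Proof of Corollary 1.} Under the Lindeberg condition, $n^{-1/2}\sum_{i\le nt}g_n(X_i)$ converges to $W$ in $D[0,1]$, by Prokhorov's invariance principle. This proves sufficiency. Conversely, the stated convergence implies (c) of Theorem 1. So (a) holds and $V_n/B_n\to_P1$. The constant in (a) is the given $\theta$, because $B_n/n\to0$. The process $\Delta_{n,[nt]}$ is the difference of two processes with continuous weak limits, and it tends to zero in probability for each $t$. It therefore does so uniformly. $\square$

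\head{Proof of Theorem 2.} Let $p_0=1-1/e$ and $k=[p_0n+n^{2/3}]$. Label the distinct indices in a bootstrap resample in order of first appearance, and let $\omega_j$ be the label of the $j$th draw. The resample can then be represented as $(X_{\pi(\omega_j)})_{j\le n}$, with $\pi$ a uniform permutation independent of $\omega=(\omega_j)$. The number of distinct indices has mean $p_0n+O(1)$ and variance $O(n)$. Thus $T_n^*$ agrees with a subsample statistic, except on an event that depends only on $\omega$ and has probability $o(1)$. Corollary 2 gives (b).

Let $Y_n=(T_n-a_n)/b_n$, and let $Z_n$ be the subsample statistic obtained in this way from $(T_n^*-2a_n+\theta_n)/b_n$. The $\PP^*$-law of $Z_n-Y_n$ tends to $N(0,1)$ in probability, so $Z_n\to_dN(0,2)$. Truncate $Z_n$. Then $\E^*Z_n=Y_n+o_P(1)$, and the mean and variance of $\E^*Z_n$ tend to $0$ and $1$.

Now $\E^*Z_n$ is a $U$-statistic of order $k$ whose kernel has variance at most $\Var\,Z_n=2+o(1)$. Let $L_n$ be its Hoeffding component of order one, and $R_n$ the sum of the components of higher order. By Lemma 1,
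$$\frac{1-\E R_n^2}{p_0}+\frac{\E R_n^2}{p_0^2}\le2+o(1).$$
Hence $\limsup_n\E R_n^2\le p_0(2p_0-1)/(1-p_0)=e+2/e-3$. The Example below shows that this constant is attained. $\square$

\head{Proof of Theorem 3.} The idea is as follows. The function $\log\E^*e^{uZ_n}$ of the sample has a matrix of second differences that is essentially bounded below, by a bound that does not depend on $u$. By hypothesis this function is nearly $uY_n$ plus a constant. Letting $u\to\pm\infty$ shows that the corresponding matrix for $Y_n$ has small operator norm, and this forces normality.

\medskip
\noindent\emph{Step 1: $Y$ has all exponential moments.} Let $Y'$ be an independent copy of $Y$, so that $Z_n\to_dY+Y'$. Choose $M$ with $\PP(|Y|\ge M)<1/(2K)$. Passing to the limit in Lemma 4 gives
$$\PP(|Y|>x+M)\le2\,\PP(|Y+Y'|\ge x)^\kappa,\qquad x\ge0.$$
Put $m(a,R)=\E e^{a\min(|Y|,R)}$. Since $\min(|\cdot|,R)$ is subadditive, Markov's inequality yields
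\begin{equation}\label{tail}
\PP(|Y|>x)\le2\,m(a,R)^{2\kappa}e^{-\kappa a(x-M)},\qquad0\le x\le R.
\end{equation}
Suppose that $m(a,\infty)=\infty$ for all $a>0$. Choose $R=R(a)$ with $m(a,R)=2$. Then
$$1=\int_0^{aR}e^s\,\PP(|Y|>s/a)\,ds .$$
As $a\to0$ the integrand tends to zero pointwise, and by (\ref{tail}) it is at most $Ce^{-(\kappa-1)s}$. This contradicts dominated convergence. So $m(a,\infty)<\infty$ for some $a>0$. By (\ref{tail}) with $R=\infty$, the same is then true for every exponent below $\kappa a$, and by iteration for every exponent.

We may therefore truncate $Z_n$, and we do so. Put $\mu(u)=\E e^{u(Y-\E Y)}$. The conditional exponential moments of $Z_n-Y_n$ are $O_P(1)$, so the hypothesis gives, for each real $u$,
\begin{equation}\label{mgf}
\E^*Z_n-Y_n\to_P\E Y,\qquad \E^*e^{uZ_n}-\mu(u)\,e^{u\E^*Z_n}\to_P0.
\end{equation}

\noindent\emph{Step 2: Poisson samples.} Fix $\rho\in(p,1)$. Given a finite sample $S$, retain each point independently with probability $\rho$, and let $\delta_i$ be the indicator that the $i$th point is retained. If at least $k$ points are retained, draw $k$ of them at random without replacement, and let $Z$ be the value of the truncated $z_n$ at these points and $\omega$. Otherwise put $Z=0$. Write $\E_S$ for expectation given $S$, and set
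$$y(S)=\E_SZ,\qquad f_u(S)=\E_Se^{uZ}.$$
From now on $S=(X_1,\ldots,X_N)$, where $N$ is an independent Poisson variable with mean $n$. All exponential moments of $Z$ are bounded in $n$.

Given $N=l$ with $|l-n|\le n^{2/3}$, at least $k$ points are retained with probability $1-o(1)$. So $y$ and $f_u$ differ by $o_P(1)$ from the $U$-statistics of $X_1,\ldots,X_l$ that have the same kernels as $\E^*Z_n$ and $\E^*e^{uZ_n}$. Also $\sup_s|\beta_s(k,l)-\beta_s(k,n)|\to0$ uniformly in these $l$, because both terms are at most $\rho^s$ and their ratio tends to $1$ for each $s$. By Lemma 1 and (\ref{mgf}), $y\to_dY+\E Y$ and
\begin{equation}\label{Fu}
F_u:=f_u-\mu(u)e^{uy}\to0
\end{equation}
in probability. Fourth moments are bounded by Jensen's inequality, so (\ref{Fu}) holds in $L^2$.

For a symmetric function $F$ of a finite sample, put $D_iF(S)=F(S\setminus i)-F(S)$, where $S\setminus i$ is $S$ without its $i$th point. Let $D_x^+F$ be the increment of $F$ when a point $x$ is added. If the sample is Poisson with mean size $\nu$, put
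$$w_s(F)=\frac{\nu^s}{s!}\int\big(\E D^+_{x_1}\cdots D^+_{x_s}F\big)^2\,dP^s,\qquad s\ge0.$$
For $F\in L^2$ this is the squared norm of the component of $F$ in the $s$th Poisson chaos. The chaos expansion and the Mecke formula (cf.\ Last and Penrose \cite{lp}) give
\begin{equation}\label{fock}
\begin{gathered}
\E F^2=\sum_sw_s(F),\qquad \E\sum_i(D_iF)^2=\sum_ss\,w_s(F),\\
\E\sum_{i\ne j}(D_iD_jF)^2=\sum_ss(s-1)\,w_s(F).
\end{gathered}
\end{equation}
In particular, $\Var\,F\le\E\sum_i(D_iF)^2$.

Suppose that $F(S)=\E_S\varphi(S')$, where $S'$ retains each point of $S$ with probability $r<1$. Then $D_x^+F=r\,\E_SD_x^+\varphi(S')$, and $S'$ has mean size $r\nu$. Therefore
\begin{equation}\label{thin}
w_s(F)=r^sw_s(\varphi),\qquad \|F\|_*^2:=\sum_ss^3w_s(F)\le\frac{2\,\E\varphi(S')^2}{(1-r)^3}.
\end{equation}
Taking $r=\rho$ shows that $\|f_u\|_*$ is bounded in $n$.

The same is true of $\|e^{uy}\|_*$. Indeed, $y^j$ is the $\E_S$-expectation of a product of $j$ conditionally independent copies of $Z$. These copies use only the union of $j$ thinnings of $S$, which is itself a thinning with $1-r=(1-\rho)^j$. By (\ref{thin}) and H\"older's inequality, for any $a>0$,
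$$\|y^j\|_*\le\sqrt2\,(1-\rho)^{-3j/2}\|Z^j\|_2\le\sqrt2\,(1-\rho)^{-3j/2}\,j!\,a^{-j}\,\|e^{a|Z|}\|_2 .$$
It remains to take $a>|u|(1-\rho)^{-3/2}$ and sum the exponential series.

Thus $\|F_u\|_*$ is bounded, while $\E F_u^2\to0$. H\"older's inequality gives $\sum_ss^2w_s(F_u)\to0$. By (\ref{fock}),
\begin{equation}\label{diff}
F_u^2+\sum_i(D_iF_u)^2+\sum_{i\ne j}(D_iD_jF_u)^2\to_P0 .
\end{equation}

\noindent\emph{Step 3: the differences of $y$.} Let $d$ be the vector with entries $d_i=D_iy$. Let $H$ be the symmetric matrix with zero diagonal and entries $d_{ij}=D_iD_jy$, $i\ne j$. We write $|d|$ and $|d|_\infty$ for the Euclidean and maximum norms, and $\|H\|_{HS}$ and $\|H\|_{op}$ for the Hilbert--Schmidt and operator norms. We claim that, in every $L^q$ with $q<\infty$,
\begin{equation}\label{claim}
|d|\text{ and }\|H\|_{HS}\text{ are bounded},\qquad |d|_\infty\to0,\qquad\|H\|_{op}\to0 .
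\end{equation}

Put $\chi_i=(1-\delta_i)/(1-\rho)-1$ and $\gamma=1/(1-\rho)$, so that $|\chi_i|\le\gamma$. Deleting the $i$th point amounts to conditioning on $\delta_i=0$. Hence, for any function $\varphi$ and $i\ne j$,
\begin{equation}\label{score}
D_i\E_S\varphi(Z)=\E_S[\varphi(Z)\chi_i],\qquad D_iD_j\E_S\varphi(Z)=\E_S[\varphi(Z)\chi_i\chi_j].
\end{equation}
Given $S$, the $\chi_i$ are i.i.d.\ and centered. Bessel's inequality gives $|d|^2+\|H\|_{HS}^2\le C\,\E_SZ^2$. This proves the first part of (\ref{claim}), and it now suffices to prove the other two in probability.

Fix $u$, and let $\tilde\E$ be expectation under the probability law that has density $e^{uZ}/f_u$ with respect to the conditional law given $S$. By (\ref{score}),
$$\tilde\E\chi_i=D_if_u/f_u,\qquad \tilde\E\chi_i\chi_j=D_iD_jf_u/f_u .$$
The variables $e^{\pm uy}$ are $O_P(1)$. By (\ref{fock}), so are the Euclidean norms of the first and second differences of $e^{uy}$. So (\ref{diff}) allows us to replace $f_u$ by $\mu(u)e^{uy}$ in these ratios. We obtain
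\begin{align}
\tilde\E\chi_i&=e^{ud_i}-1+\epsilon_i,\label{one}\\
\tilde\E\chi_i\chi_j-\tilde\E\chi_i\,\tilde\E\chi_j&=e^{u(d_i+d_j)}\big(e^{ud_{ij}}-1\big)+\epsilon_{ij},\qquad i\ne j,\label{two}
\end{align}
where $\sum_i\epsilon_i^2+\sum_{i\ne j}\epsilon_{ij}^2\to_P0$.

By (\ref{one}), $\max_ie^{ud_i}\le1+\gamma+o_P(1)$. This holds for every real $u$, and $\gamma$ does not depend on $u$. Hence $|d|_\infty\to_P0$. The left side of (\ref{two}) is at most $\gamma^2$, so the same reasoning gives $\max_{i\ne j}|d_{ij}|\to_P0$. Since $\|H\|_{HS}=O_P(1)$, the matrix with zero diagonal and entries (\ref{two}) differs from $uH$ by $o_P(1)$ in Hilbert--Schmidt norm.

That matrix is a covariance matrix with its diagonal removed, and the removed entries are at most $\gamma^2$. So its eigenvalues are at least $-\gamma^2$. Consequently the eigenvalues of $uH$ are at least $-\gamma^2-o_P(1)$. Using both $u$ and $-u$, we get $\|H\|_{op}\le\gamma^2/|u|+o_P(1)$. As $u$ is arbitrary, (\ref{claim}) follows.

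\medskip
\noindent\emph{Step 4: normality.} For $t\ge1$ and a finite sample, let $y_t$ be the expectation of $y$ over a thinning of that sample with retention probability $1/t$. We evaluate $y_t$ at a Poisson sample $S_t$ of mean size $tn$, whose thinning is distributed as $S$. The first and second differences of $y_t$ are conditional expectations of those of $y$, padded with zeros. By Jensen's inequality, (\ref{claim}) holds for $y_t$, uniformly in $t\ge1$. In this step $d$ and $H$ refer to $y_t$.

Let $\Gamma_t=|d|^2$. Then $D_j\Gamma_t=-d_j^2+2(Hd)_j+\sum_{i\ne j}d_{ij}^2$, and so
$$\Big(\sum_j(D_j\Gamma_t)^2\Big)^{1/2}\le|d|_\infty|d|+2\|H\|_{op}|d|+\|H\|_{op}\|H\|_{HS}.$$
By (\ref{fock}) and (\ref{claim}),
$$\varepsilon_n:=\sup_{t\ge1}\Big((\Var\,\Gamma_t)^{1/2}+\E|d|_\infty\Gamma_t\Big)\to0 .$$

Since $y_t$ is affine in the retention probability of each point, $t\,\partial_ty_t=\sum_jd_j$. For a fixed bounded $F$, differentiating the Poisson weights gives $t\frac{d}{dt}\E F(S_t)=-\E\sum_jD_jF(S_t)$. Let $\psi(t)=\E e^{\mathrm{i}vy_t(S_t)}$, with $v$ real. For fixed $n$ the function $y$ is bounded, so we may differentiate term by term. We get
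$$t\psi'(t)=-\E\Big[e^{\mathrm{i}vy_t}\sum_j\big(e^{\mathrm{i}vd_j}-1-\mathrm{i}vd_j\big)\Big]
=\frac{v^2}2\,\E\Gamma_t\;\psi(t)+O\big((v^2+|v|^3)\varepsilon_n\big).$$
Choose $L=L(n)\to\infty$ with $\varepsilon_n\log L\to0$, and put $\sigma_n^2=\int_1^L\E\Gamma_t\,dt/t$. Integrating the last equation gives
$$\psi(1)=e^{-v^2\sigma_n^2/2}\,\psi(L)+o(1).$$
By (\ref{thin}), $y_L(S_L)$ has mean $\E y$ and variance at most $\Var\,y/L\to0$. Hence
$$\E e^{\mathrm{i}v(y-\E y)}=e^{-v^2\sigma_n^2/2}+o(1)$$
for every $v$. Since $y-\E y\to_dY-\E Y$, the variable $Y$ is normal or constant. This proves Theorem 3. $\square$

\head{Remark 5.} The correlation bound behind Lemmas 2 and 3 goes back to Hoeffding \cite{ho}; for functions of partial sums it is the maximal correlation theorem of Dembo, Kagan and Shepp \cite{dks}. The use of the Hoeffding decomposition to measure the nonlinearity of a symmetric statistic follows Efron and Stein \cite{es} and van Zwet \cite{vz}. The eigenvalue bound in Step 3 is a discrete analogue of the semi-log-convexity of positive functions after Gaussian smoothing, used by Eldan and Lee \cite{el}. Step 4 is a second order Poincar\'e argument in the sense of Chatterjee \cite{ch}.

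Statements (c) and (d) of Theorem 1 concern processes. We make no claim that a normal limit of a randomly normalized statistic at $t=1$ alone implies (a), as it does for self-normalized sums by \cite{ggm}.

\medskip
Theorem 1 shows that consistency of the jackknife histogram forces linearity. In the following example the bootstrap is consistent for a symmetric statistic that is not asymptotically linear, and the constant of Theorem 2 is attained.

\head{Example.} Let the $X_i$ be uniform on $[0,1]$, and let $r_0,r_1,\ldots$ be the Rademacher functions, so that the $r_j(X_i)$ are independent random signs. Suppose that $x_1,\ldots,x_n$ contain $\nu$ distinct values, and let $\zeta_j$ be $\sqrt n$ times the average of $r_j$ over these $\nu$ values. For $\alpha\in[0,1]$ and an integer $J$, define
$$\sqrt n\;t_n(x_1,\ldots,x_n)=\sqrt{1-\alpha}\;\zeta_0+\sqrt\alpha\;Q_n,\qquad Q_n=\frac1{\sqrt{2J}}\sum_{j=1}^J\Big(\zeta_j^2-\frac n\nu\Big).$$

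First fix $J$. In the original sample $\nu=n$ a.s., and $\zeta_0,\ldots,\zeta_J$ are asymptotically independent and standard normal. The distinct values in a resample form a simple random sample whose size satisfies $\nu/n\to_Pp_0=1-1/e$. Put $s^2=1/p_0-1$. By H\'ajek's theorem and the Cram\'er--Wold device, the differences $\zeta_j^*-\zeta_j$ converge under $\PP^*$, in probability, to $sN_j$, with independent standard normal $N_j$. So the $\PP^*$-law of $\sqrt n(T_n^*-T_n)$ is asymptotically that of
$$s\sqrt{1-\alpha}\;N_0+\sqrt{\frac\alpha{2J}}\;\sum_{j=1}^J\big(2s\zeta_jN_j+s^2(N_j^2-1)\big),$$
with the $\zeta_j$ held fixed.

Now let $J=J_n\to\infty$ slowly enough. By the law of large numbers and Lyapunov's theorem, $\sqrt n\,T_n\to_dN(0,1)$, and the bootstrap law tends in probability to the centered normal law with variance
$$(1-\alpha)s^2+\alpha(2s^2+s^4)=\frac{1-\alpha}{p_0}+\frac\alpha{p_0^2}-1 .$$
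Thus $T_n$ is asymptotically normal for every $\alpha$, while (a) of Theorem 2 holds exactly when $\alpha=e+2/e-3$.

Take this $\alpha$. Suppose that $\sqrt n\,T_n=L_n+R_n+\eta_n$, where $L_n$ is a sum as in (c) of Theorem 2, $\E R_n^2$ is bounded and $\eta_n=o_P(1)$. Then $\eta_n$ is bounded in $L^2$. Since $Q_n\to_dN(0,1)$ and $\E Q_n^2=1-1/n$, the variables $Q_n^2$ are uniformly integrable, and so $\E\eta_nQ_n\to0$. Moreover $Q_n$ is a completely degenerate $U$-statistic of order two, hence orthogonal to $L_n$ and to $\zeta_0$. It follows that $\E R_nQ_n\to\sqrt\alpha$, and therefore
$$\liminf_n\E R_n^2\ge e+\frac2e-3 .$$

\end{document}
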